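Claude

*Autonomous unpublished manuscript*

PAPER

# The Worst-Case Accuracy of Greedy Probabilistic Decision Tree Design

**SUMMARY** A probabilistic decision tree is commonly designed by selecting at each node the test with the largest mutual information about the state, and then pruning. This paper determines how far the result can be from the optimum. The cost is the expected number of tests plus ρ times the expected loss. The tests are independent given the state, and their noise is otherwise arbitrary. For $K$ states and the Hamming loss, the ratio to the optimal cost is $O(\ln\rho\cdot\ln(K\rho))$, regardless of the prior, the noise and the number of tests. For an arbitrary loss in $[0,1]$, it is $O(\sqrt{\rho\ln K})$. Both orders are attained when ρ is large and at least $(\ln K)^3$, the first by tests with $K$ outcomes and the second for $K\ge4$. Other selection measures are compared under the Hamming loss. The Gini index has ratio $\Omega(\sqrt\rho)$ even for two states. For $\rho=K$ and unrestricted outcome sets, the best ratio of any additive concave measure is $\Theta(\ln^2K/\ln\ln K)$, and a Havrda–Charvát entropy attains it.

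**key words:** *decision tree, mutual information, greedy algorithm, pruning, approximation ratio, statistical decision problem*

## 1. Introduction

A probabilistic decision tree describes a process that executes noisy tests one after another and then takes an action. The standard design method has two stages. The tree is grown by repeatedly selecting the most informative test [2]–[4], and branches that do not pay for themselves are then pruned [5], [6].

Ohta [1] studied the cost $W+\rho D$, where $W$ is the expected number of tests and $D$ is the expected loss. His algorithm comes within $1+\varepsilon$ of the optimum, but the exponent of its computing time is about $\rho\ln(\rho/\varepsilon)$. He pointed out that the greedy and pruning methods had no accuracy guarantee in the probabilistic case. He expected poor worst-case behavior because of the deterministic examples of Garey and Graham [7].

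For deterministic tests and error-free identification, the greedy ratio is now known to be at most of order $\ln(1/Q_{\min})$, where $Q_{\min}$ is the smallest prior probability [8]. The guarantees for noisy tests involve parameters of the noise. The closest work is that of Chen, Hassani, Karbasi and Krause [9]. They bound the information collected by the greedy method in terms of a separability parameter of the tests.

Other algorithms have similar limitations. The bound of Ref. (10) depends on the noise level. The general bound of Ref. (11), for error-free identification, grows with the number of random entries in a row or column of the decision table. That of Ref. (12), for repeatable tests, is inversely proportional to the smallest nonzero divergence between outcome distributions. Kearns and Mansour [13] compare several selection measures, but they bound the tree size under a weak learning hypothesis.

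This paper shows that no noise parameter is needed. The table lists the worst-case ratios of the optimally pruned greedy tree to the optimal tree. The upper bounds for mutual information hold for all $K\ge2$ and $\rho\ge2$. The last column gives the range of each entry, with ρ sufficiently large and the number of outcomes unrestricted.

| Selection measure | Loss | Worst-case ratio | Range |
|---|---|---|---|
| Mutual information | Hamming | $\Theta(\ln\rho\cdot\ln(K\rho))$ | $\rho\ge(\ln K)^3$ |
| Mutual information | arbitrary in $[0,1]$ | $\Theta(\sqrt{\rho\ln K})$ | $\rho\ge(\ln K)^3$, $K\ge4$ |
| Gini index | Hamming | $\Omega(\sqrt\rho)$ | $K=2$ |
| Best additive measure | Hamming | $\Theta(\ln^2K/\ln\ln K)$ | $\rho=K$ |

The difficulty is that a test may become much more informative after other tests have been executed. Section 3 shows that, in spite of this, the loss reduction of any adaptive tree is limited by the information of the best single test at its root. Section 4 derives the upper bounds from this inequality, and Sect. 5 constructs the problems that give the lower bounds.

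## 2. Preliminaries

The model is that of Ref. (1). A state $u$ is drawn from a set of size $K\ge2$ with prior probability $Q(u)$. There are $N$ tests, and test $t$ yields an outcome $x\in\{0,\dots,b-1\}$ with probability $P_t(x|u)$. There are $L$ actions, and action $a$ incurs the loss $d(u;a)$. For the *Hamming loss*, the actions are the states, and the loss is 0 if $a=u$ and 1 otherwise.

Each internal node of a decision tree has a test and $b$ sons, and each leaf has an action. The tree cost is

$$C=W+\rho D, \tag{1}$$

and its minimum is denoted by $C_{\rm opt}$. We assume $\rho\ge2$ and the following.

**Assumption 1:** Given the state, the outcomes of the tests are mutually independent.

**Assumption 2:** No test occurs twice on a path.

**Assumption 3:** The loss satisfies $0\le d(u;a)\le1$.

Let $P_u(v)$ be the probability of reaching node $v$ in state $u$, and let $P(v)=\sum_uQ(u)P_u(v)$. Then $W$ is the sum of $P(v)$ over the internal nodes. We write

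$$P_t(x)=\sum_uQ(u)P_t(x|u),\qquad \ell(Q)=\min_a\sum_uQ(u)d(u;a).$$

The posterior after outcome $x$ is $Q|x$. At a node $v$ with $P(v)>0$, the posterior is $Q_v$, and $\ell_v=\ell(Q_v)$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

**Definition:** Let $f$ be concave on $[0,1]$ and not identically zero, with $f(0)=f(1)=0$. The function $F(Q)=\sum_uf(Q(u))$ is called an *additive measure*. The *gain* of test $t$ is

$$G_t(Q)=F(Q)-\sum_xP_t(x)F(Q|x). \tag{2}$$

(end of definition)

For $f(s)=-s\ln s$, the measure is the entropy, and the gain is the mutual information $I_t(Q)$ between the state and the outcome. The Gini index corresponds to $f(s)=s(1-s)$.

Write $F_v=F(Q_v)$, and let $G_v$ be the gain of the test at node $v$.

**Characteristic 1:** The contribution of each state to a gain is non-negative. Moreover, in any tree,

$$\sum_{v\ \rm internal}P(v)G_v\le F(Q). \tag{3}$$

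The first statement is Jensen's inequality, since $Q(u)$ is the mean of its posterior values. The second holds because the sum telescopes and $F\ge0$.

## 3. Characteristics for Greedy Tree Design

We compare the true process with a fictitious one in which the outcomes carry no information. The comparison uses the triangular discrimination

$$\delta(A,B)=\frac{(A-B)^2}{A+B}=A-3B+\frac{4B^2}{A+B} \tag{4}$$

of $A,B\ge0$, where $\delta(0,0)=0$. This function is symmetric and homogeneous of degree one, and it lies between $(\sqrt A-\sqrt B)^2$ and $A+B$. It increases when the larger argument increases or the smaller one decreases. For coefficients $0\le c_i\le1$, the Cauchy–Schwarz inequality gives

$$\delta\Big(\sum_ic_iA_i,\ \sum_ic_iB_i\Big)\le\sum_i\delta(A_i,B_i). \tag{5}$$

The next two lemmas are a version of the approximate chain rule for the Hellinger distance, due to Jayram [14] and Foster et al. [15]. A direct proof is given here. The use of δ to obtain bounds proportional to a small loss also appears in Ref. (16).

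**Lemma 1:** For $A,B\ge0$ and probability vectors $p,q$,

$$\sum_x\delta(Ap_x,Bq_x)-\delta(A,B)\le5B\sum_x(\sqrt{p_x}-\sqrt{q_x})^2. \tag{6}$$

**Proof:** The left side is zero if $AB=0$. Otherwise, discard the outcomes with $p_x=q_x=0$ and put $s_x=(Ap_x+Bq_x)/(A+B)$. By Eq. (4) and the identity $\sum_xq_x^2/s_x-1=\sum_x(q_x-s_x)^2/s_x$, the left side equals

$$\frac{4A^2B^2}{(A+B)^2}\sum_x\frac{(p_x-q_x)^2}{Ap_x+Bq_x}.$$

Since $(A+B)^2$ is at least $4AB$ and at least $A^2$,

$$(A+B)^2(Ap_x+Bq_x)\ge A^2B(4p_x+q_x).$$

The left side is therefore at most $4B\sum_x(p_x-q_x)^2/(4p_x+q_x)$. The inequality $(\sqrt{p_x}+\sqrt{q_x})^2\le\frac54(4p_x+q_x)$ completes the proof. □

The right side of Eq. (6) does not contain $A$. This allows us to average over the states, although different states lead to different tests.

For a node $v$, let $M(v)$ be the product of the prior marginals $P_t(x)$ along its path. These numbers sum to 1 over the leaves, including leaves with $P(v)=0$. Put

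$$h_t(u)=\sum_x\Big(\sqrt{P_t(x|u)}-\sqrt{P_t(x)}\Big)^2 .$$

By $-\ln y\ge1-y$, this is at most the Kullback–Leibler divergence of $P_t(\cdot|u)$ from $P_t(\cdot)$. Hence

$$\sum_uQ(u)h_t(u)\le I_t(Q). \tag{7}$$

For a tree $T$ and weights $\omega(u)\ge0$, define

$$\Delta_\omega(T)=\sum_{v\ \rm leaf}\sum_u\omega(u)\,\delta(P_u(v),M(v)),\qquad J_\omega=\max_t\sum_u\omega(u)h_t(u).$$

**Lemma 2:** For any tree $T$,

$$\Delta_\omega(T)\le5J_\omega\sum_{v\ \rm internal}M(v). \tag{8}$$

**Proof:** A single leaf has $\Delta_\omega=0$. Suppose that a leaf $v$ is expanded with test $t$. By Assumptions 1 and 2, its sons carry the values $P_u(v)P_t(x|u)$ and $M(v)P_t(x)$. By Lemma 1, $\Delta_\omega$ increases by at most $5M(v)\sum_u\omega(u)h_t(u)$. Summing over the expansions that build $T$ gives Eq. (8). □

The sum in Eq. (8) is the expected number of tests in the fictitious process. The next theorem replaces it by the true one.

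**Theorem 1:** Let $I=\max_tI_t(Q)$ and $\ell=\ell(Q)$. Every decision tree with $D\le\ell$ satisfies

$$\delta(\ell,D)\le60\,I\,W. \tag{9}$$

**Proof:** Let $T$ be the tree. Form $T'$ by cutting each path at its first node with $M(v)>3P(v)$, if there is one. The internal nodes of $T'$ satisfy $M(v)\le3P(v)$. Thus, Eqs. (7) and (8) give $\Delta_Q(T')\le15IW$.

Let $v$ be a cut node. The leaves of $T$ below $v$ contribute at most $P(v)+M(v)$ to $\Delta_Q(T)$. From $M(v)>3P(v)$ and Eq. (5),

$$P(v)+M(v)\le4\delta(P(v),M(v))\le4\sum_uQ(u)\delta(P_u(v),M(v)).$$

It follows that $\Delta_Q(T)\le4\Delta_Q(T')\le60IW$.

Let $a_v$ be the action at leaf $v$ of $T$, and put

$$\ell'=\sum_{v\ \rm leaf}M(v)\sum_uQ(u)d(u;a_v).$$

Every inner sum is at least $\ell$, so $\ell'\ge\ell\ge D$. Applying Eq. (5) with the coefficients $d(u;a_v)$, we obtain $\delta(\ell,D)\le\delta(\ell',D)\le\Delta_Q(T)$. □

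Theorem 1 will be applied at every node of the greedy tree. The number of tests needed by a competing tree varies from node to node, and the following lemma accounts for this variation.

**Lemma 3:** Attach a number $W_v>0$ to each node of positive probability in a tree. Suppose that the number at an internal node is the conditional mean of those at its sons, and let $W_0$ be the number at the root. Then, for any additive measure and any $\kappa>0$,

$$\sum_{v\ \rm internal}P(v)\frac{G_vW_v}{F_v+\kappa W_v}\le W_0\ln\Big(1+\frac{F(Q)}{\kappa W_0}\Big). \tag{10}$$

**Proof:** The function $\Psi(w,y)=w\ln(1+y/(\kappa w))$ is non-negative. It is jointly concave, being the perspective of a concave function. Therefore, its conditional mean over the sons of $v$ is at most

$$\Psi(W_v,F_v-G_v)\le\Psi(W_v,F_v)-\frac{G_vW_v}{F_v+\kappa W_v}.$$

The last step uses the tangent in the second variable. Multiply by $P(v)$ and sum over the internal nodes. □

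## 4. Greedy Algorithm

### 4.1 Basic Algorithm

**Algorithm 1:** Fix an additive measure $f$. At each node of positive probability, select an unused test of maximum gain, until all tests are used. Call the result the *greedy tree*. Return its pruned subtree of minimum cost, where each leaf has an action of minimum posterior expected loss.

Let $C_f$ be the cost of the returned tree. Let $r_f(K,\rho)$ be the supremum of $C_f/C_{\rm opt}$ over all ways of breaking ties and all Hamming loss problems with at most $K$ states and $C_{\rm opt}>0$. The values of $N$ and $b$ are unrestricted.

For the entropy, the greedy tree depends on neither ρ nor the loss. The next theorem shows that this one tree approximates the whole trade-off between time and loss.

**Theorem 2:** Let $T$ be any decision tree, with expected number of tests $W$ and expected loss $D$. For any $0<\varepsilon\le1$ and $\theta>0$, the greedy tree for the entropy has a pruned subtree whose values $W'$ and $D'$ satisfy

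$$D'\le(1+\varepsilon)D+\theta, \tag{11}$$

$$W'\le\frac{720}{\varepsilon^2}\cdot\frac{\ln K}{\theta}\cdot W. \tag{12}$$

If the loss is Hamming and $\theta\le1$, the same subtree satisfies

$$W'\le\frac{720}{\varepsilon^2}\,\ln\frac{2eK}{\theta}\,\ln\Big(1+\frac2\theta\Big)\,W. \tag{13}$$

**Proof:** If $T$ is a single leaf, prune the greedy tree at its root. Otherwise, draw the state and all $N$ outcomes once, and run both trees on them. Let $\nu\ge1$ be the number of tests executed by $T$. For a node $v$ of the greedy tree, let $W_v$ and $D_v$ be the conditional expectations of ν and of the loss of $T$, given that $v$ is reached. Both are martingales along the greedy tree.

Let $T_v$ be obtained from $T$ by bypassing the tests on the path to $v$, following their observed outcomes. By Assumption 1, $T_v$ is a decision tree for the prior $Q_v$ and the unused tests. Its expected loss is $D_v$, and its expected number of tests is at most $W_v$. If $v$ has depth $N$, then $T_v$ is a leaf, and so $\ell_v\le D_v$.

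Prune each path of the greedy tree at its first node satisfying

$$\ell_v\le(1+\varepsilon)D_v+\frac\theta2\Big(1+\frac{W_v}{W}\Big). \tag{14}$$

Such a node occurs at depth $N$ at the latest. Averaging Eq. (14) over the leaves proves Eq. (11).

At an internal node, Eq. (14) fails. In particular, $D_v<\ell_v/(1+\varepsilon)$, so

$$\delta(\ell_v,D_v)\ge\frac{\varepsilon^2\ell_v}{(1+\varepsilon)(2+\varepsilon)}\ge\frac{\varepsilon^2\ell_v}{6}.$$

The gain $G_v$ is the largest mutual information of an unused test. Thus, Theorem 1 applied to $T_v$ gives

$$G_vW_v\ge\frac{\varepsilon^2\ell_v}{360}. \tag{15}$$

Since $\ell_v>\theta W_v/(2W)$, we have $G_v\ge\varepsilon^2\theta/(720W)$. Equation (3), with $F(Q)\le\ln K$, now proves Eq. (12).

For the Hamming loss, put $\lambda=\ln(2eK/\theta)$ and $\kappa=\lambda\theta/(2W)$. At an internal node, Fano's inequality and $\ell_v>\theta/2$ give

$$F_v\le\ell_v\ln\frac{eK}{\ell_v}\le\lambda\ell_v .$$

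We also have $\kappa W_v\le\lambda\ell_v$. By Eq. (15), each fraction on the left of Eq. (10) is at least $\varepsilon^2/(720\lambda)$. The right side of Eq. (10) is at most $W\ln(1+2/\theta)$, because $F(Q)\le\lambda$. This proves Eq. (13). □

**Theorem 3:** With the entropy, Algorithm 1 satisfies

$$C_f\le721\ln(2eK\rho)\ln(1+2\rho)\,C_{\rm opt}$$

for the Hamming loss. For every loss in $[0,1]$, it satisfies

$$C_f\le721\sqrt{\rho\ln K}\,C_{\rm opt}.$$

**Proof:** Let $T$ be optimal. If it is a leaf, then $C_f=C_{\rm opt}$. Otherwise $W\ge1$. Apply Theorem 2 with $\varepsilon=1$, so that $C_f\le W'+2\rho D+\rho\theta W$. For the first bound, take $\theta=1/\rho$ and use Eq. (13). For the second, take $\theta=\sqrt{(\ln K)/\rho}$ and use Eq. (12). □

Let us consider the role of the assumptions. The bounds do not depend on $N$. Hence a test that can be repeated with fresh noise may be represented by arbitrarily many copies.

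Assumption 1, however, cannot be removed. Take two equally likely states, and two tests that are individually fair bits but whose sum modulo 2 is the state. Add $\lceil\rho\rceil$ independent tests with sufficiently small positive information. The greedy tree executes the added tests first, so $C_f=\Omega(\rho)$ although $C_{\rm opt}\le2$.

### 4.2 Efficient Method without Pruning

Algorithm 1 grows a tree of height $N$ before pruning it. This can be avoided at the price of a factor of 2, by using the supermartingale stopping method of Ma and Tzamos [17]. Its analysis is included for completeness.

**Algorithm 2:** Execute the following procedure with the prior $Q$, the test set $\mathcal T$, and $S=0$. Break ties as in Algorithm 1.

```
Procedure Greedy(Q, 𝒯, S);
  begin
1.  S := S + 1/(ρ ℓ(Q));          {1/0 is read as infinity}
2.  if (S ≥ 1) or (𝒯 = ∅) then return a leaf with a best action;
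3.  t := a test in 𝒯 with maximum gain G_t(Q);
4.  return the tree with root t and subtrees
      Greedy(Q|x, 𝒯 − {t}, S) for all x with P_t(x) > 0
  end.
```

**Theorem 4:** For any additive measure, Algorithm 2 returns a tree of cost at most $2C_f$ and height less than ρ. It uses $O(bNK+KL)$ arithmetic operations and evaluations of $f$ per node.

**Proof:** The operation count follows from Eq. (2) and the definition of $\ell$. Line 1 adds at least $1/\rho$ to $S$, which bounds the height.

Follow a random path of the full greedy tree, and let $R_i$ be $\rho\ell_v$ at depth $i$. Since $\ell$ is concave, $R_i$ is a supermartingale. Let τ be the depth at which the procedure stops. Put $w_i=1/R_i$ for $i<\tau$, $w_\tau=1-\sum_{i<\tau}w_i$, and $w_i=0$ for $i>\tau$. The weights are non-negative and sum to 1, and $w_i$ is known at depth $i$. Moreover, $w_iR_i\le1$ for $i<N$.

Let $Y=\sum_iw_iR_i$. Clearly $\tau\le Y$. Optional stopping gives $E[w_iR_\tau]\le E[w_iR_i]$ for each $i$, and hence $E[R_\tau]\le E[Y]$. The tree cost is therefore at most $2E[Y]$.

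Backward induction on $j$ gives

$$E\Big[\sum_{i\ge j}w_iR_i\ \Big|\ \text{path to depth }j\Big]\le\Big(1-\sum_{i<j}w_i\Big)R_j\le R_j.$$

Let σ be the stopping depth of the optimally pruned tree. The terms of $Y$ with $i<\sigma$ sum to at most σ. Thus $E[Y]\le E[\sigma+R_\sigma]=C_f$. □

The whole tree may still have exponentially many nodes in ρ. However, the path actually followed can be generated during testing in $O(\rho(bNK+KL))$ operations.

### 4.3 Improved Measure for the Hamming Loss

The entropy is not quite the best measure. A Havrda–Charvát entropy [18] of order slightly below 1 has a better guarantee.

**Theorem 5:** Let $\rho\ge16$, $\alpha=\ln\ln\rho/\ln(K\rho)$, and $f(s)=s^{1-\alpha}-s$. Then

$$r_f(K,\rho)=O\Big(\frac{\ln\rho\cdot\ln(K\rho)}{\ln\ln\rho}\Big).$$

**Proof:** Note that $0<\alpha<1/2$ and $(K\rho)^\alpha=\ln\rho$. Let $T$ be an optimal tree, which we may assume is not a leaf. Define ν, $W_v$, $D_v$ and $T_v$ as in Theorem 2, using the greedy tree for the present measure. At node $v$, put

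$$\omega(u)=Q_v(u)^{1-\alpha},\qquad Z_v=\sum_u\omega(u)-\max_u\omega(u).$$

Then $\ell_v\le Z_v$, $F_v\le Z_v$, and $F_v\le K^\alpha\le\ln\rho$. Prune each path at its first node with

$$Z_v\le4(\ln\rho)(D_v+W_v/\rho), \tag{16}$$

or at depth $N$, where $\ell_v\le D_v$. The pruned tree has $\rho D'\le4(\ln\rho)C_{\rm opt}$.

We first bound the gain at an internal node $v$. Suppose that $n\ge1$ satisfies $\Pr[\nu>n\mid v]\le1/4$. We claim that

$$G_v\ge\frac{\alpha\min(Z_v,1)}{60n}. \tag{17}$$

Take $Q_v$ as the prior and consider only the unused tests. Then $G_t=\sum_u\omega(u)(1-g_u(\alpha))$, where

$$g_u(\alpha)=\sum_xP_t(x|u)^{1-\alpha}P_t(x)^\alpha.$$

For $Q_v(u)>0$, the function $g_u$ is convex, with $g_u(0)=1$ and $g_u(1/2)=1-h_t(u)/2$. Hence $1-g_u(\alpha)\ge\alpha h_t(u)$, and so $G_v\ge\alpha J_\omega$.

Cut $T_v$ at depth $\lfloor n\rfloor$. By Lemma 2, the resulting tree has $\Delta_\omega\le5nJ_\omega$. The newly created leaves have true probability at most $1/4$. If their total $M$-value is at least $1/2$, apply Eq. (5) to them with the coefficients $Q_v(u)^\alpha$. This gives $\Delta_\omega\ge\delta(1/4,1/2)=1/12$.

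Otherwise, the remaining leaves have total $M$-value at least $1/2$, so their ω-weighted loss under $M$ is at least $Z_v/2$. Let $e_u$ be the error probability of $T_v$ in state $u$. The true ω-weighted loss of these leaves is at most

$$\sum_u(Q_v(u)e_u)^{1-\alpha}\le K^\alpha D_v^{1-\alpha}\le(K\rho)^\alpha(D_v+1/\rho)<Z_v/4.$$

Here we used concavity, $W_v\ge1$, and the failure of Eq. (16). Equation (5) now gives $\Delta_\omega\ge Z_v/12$. In both cases, Eq. (17) follows.

Next, we count the internal nodes with $Z_v<1$. By Markov's inequality, Eq. (17) applies with $n=4W_v$. Also, $F_v+W_v/\rho\le2Z_v$. Thus, with $\kappa=1/\rho$, the fraction in Eq. (10) is at least $\alpha/480$ at these nodes. Their expected number on a path is at most $(480/\alpha)W\ln(1+\rho\ln\rho)$.

Finally, let $X$ be the number of internal nodes with $Z_v\ge1$ on a random path. Put $B=\lceil240(\ln\rho)/\alpha\rceil$ and $\pi_j=\Pr[X\ge B2^j]$ for $j\ge0$. Let $\mathcal E_j$ be the event that some node on the path has $\Pr[\nu>2^j\mid v]>1/4$. The martingale maximal inequality gives $\Pr[\mathcal E_j]\le4\Pr[\nu>2^j]$.

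Suppose that $X\ge B2^{j+1}$ and that $\mathcal E_j$ does not occur. By Eq. (17), the gains after the $(B2^j)$-th counted node sum to at least $\alpha B/60\ge4\ln\rho$. By Eq. (3), their expected sum, conditional on reaching that node, is at most $\ln\rho$. Therefore

$$\pi_{j+1}\le\pi_j/4+4\Pr[\nu>2^j].$$

The finite sum $S=\sum_j2^j\pi_j$ thus satisfies $S\le1+S/2+16W$. It follows that $E[X]\le B(1+S)\le35BW$.

Both counts are $O(W\alpha^{-1}\ln\rho)$, which proves the theorem. □

## 5. Worst-Case Problems

Each problem in this section has an optimal cost bounded by a constant. The lower bounds hold however ties are broken. They also apply to Algorithm 2, which returns a pruned subtree of the greedy tree.

**Lemma 4:** Consider the Hamming loss and a state 0 with $Q(0)\ge1/2$. Suppose that in state 0 the first $m$ tests of the greedy tree all yield outcome 0 with certainty. Suppose also that each of these $m$ nodes is reached jointly with $u\ne0$ with probability at least $m/\rho$. Then $C_f\ge m/2$.

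**Proof:** If all $m$ nodes remain internal, then $W\ge m/2$. Otherwise, one of them is a leaf. Action 0 at this leaf gives $\rho D\ge m$. Any other action gives $\rho D\ge\rho/2\ge m$, since $m/\rho\le1-Q(0)$. □

**Theorem 6:** There is a constant $\rho_0$ such that the following hold for $\rho\ge\max(\rho_0,(\ln K)^3)$.

(a) For the entropy, some Hamming loss problem with $K$ states and $b=K$ has $C_f/C_{\rm opt}=\Omega(\ln\rho\cdot\ln(K\rho))$.

(b) For the Gini index, some Hamming loss problem with two states and $b=2$ has $C_f/C_{\rm opt}=\Omega(\sqrt\rho)$.

(c) For the entropy and $K\ge4$, some problem with at most $K$ states, two actions and $b=3$ has $C_f/C_{\rm opt}=\Omega(\sqrt{\rho\ln K})$.

**Proof:** Throughout, ρ is sufficiently large and $k=\lceil\log_2\rho\rceil$.

(a) State 0 has probability $1-p_0$, and states $1,\dots,K-1$ share $p_0$ equally. There are two types of test.

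- Type A yields 0 in state 0. In state $u\ne0$, it yields $u$ with probability γ and 0 otherwise.
- Type B yields a fair bit in state 0, and yields 0 in all other states.

Set

$$p_0=\rho^{-2/5},\quad \Lambda=\ln\frac{K-1}{p_0}-1,\quad\gamma=\frac1\Lambda,\quad m=\Big\lfloor\frac{\Lambda\ln\rho}{10}\Big\rfloor .$$

Then $\Lambda=\Theta(\ln(K\rho))$ and $2\le\Lambda\le2\rho^{1/3}$. Provide $\lceil\Lambda\ln\rho\rceil$ tests of type A and $k$ tests of type B.

Consider the tree that executes the B tests and takes action 0 at the first outcome 1. After $k$ zeros, it executes A tests until the state is revealed, and it takes action 0 if they run out. In state 0, it makes no error and uses at most $2+2^{-k}\lceil\Lambda\ln\rho\rceil\le3$ tests on average. In any other state, it uses at most $k+\Lambda$ tests on average and errs with probability at most $1/\rho$. Hence $C_{\rm opt}\le3+p_0(k+\Lambda+1)\le4$.

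Now suppose that only A tests have been executed, all with outcome 0. The nonzero states share a posterior probability $p\le p_0$ equally. Mutual information is the average divergence of $P_t(\cdot|u)$ from $P_t(\cdot)$. Keeping only the nonzero states and using $(1-\gamma)\ln(1-\gamma)\ge-\gamma$, we get

$$I_{\rm A}\ge p\Big(\gamma\ln\frac{K-1}{p}+(1-\gamma)\ln(1-\gamma)\Big)\ge p\gamma\Lambda=p.$$

Replacing $P_t(\cdot)$ by another distribution can only increase the average divergence. Replacing it by the fair bit gives $I_{\rm B}\le p\ln2$. Thus, the greedy tree keeps selecting type A.

At each of the first $m$ nodes, the joint probability of reaching the node with $u\ne0$ is at least

$$p_0(1-\gamma)^m\ge p_0e^{-2\gamma m}\ge\rho^{-3/5}\ge m/\rho.$$

Lemma 4 gives a ratio of at least $m/8$.

(b) Use the same two types with two states, $p_0=\rho^{-1/2}$, $\gamma=2p_0$ and $m=\lfloor\sqrt\rho/4\rfloor$. Provide $m$ tests of type A and $k$ of type B. Executing the B tests as before, and taking action 1 after $k$ zeros, costs at most $2+\rho2^{-k}+p_0k\le4$.

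The Gini gain is twice the variance of the next posterior probability of state 1. Let the current value be $p\le p_0\le1/4$. For type A, this variance is at least $\gamma p(1-p)^2>p^2$. For type B, the next value lies in $[0,2p]$, so the variance is at most $p^2$. Type A is therefore selected along the path of zeros. Since $p_0(1-\gamma)^m\ge p_0/2\ge m/\rho$, Lemma 4 gives a ratio of at least $m/8$.

(c) Put $n=\lfloor\log_2K\rfloor-1$, $p=\sqrt{n/\rho}$, and $m=\lfloor\sqrt{n\rho}/4\rfloor$. Note that $p=O(\rho^{-1/3})$. A state consists of a class bit, equal to 1 with probability $p$, and $n$ further independent fair bits. An action guesses the class, and a wrong guess has loss 1.

Provide $k$ tests of type B acting on the class bit. As in (b), $C_{\rm opt}\le4$. For each of the other bits, provide $m$ tests that show the bit with probability $2p$ and otherwise yield an erasure.

As long as only erasure tests have been executed, $\ell_v=p$ and $I_{\rm B}\le p\ln2$. A test for a bit not yet shown has information $2p\ln2$. During its first $m$ steps, the greedy tree therefore selects erasure tests as long as some bit has not been shown.

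The expected number of bits shown in these steps is at most $2pm\le n/2$. With probability at least $1/2$, some bit remains unshown. On every such path, a pruned subtree either executes $m$ tests or stops at a node with $\rho\ell_v=\rho p\ge m$. Its cost is the expectation of the leaf depth plus $\rho\ell_v$, so $C_f\ge m/2$. □

Theorems 3 and 6 establish the first three rows of the table in Sect. 1. In particular, for two states and binary tests, the ratio for the entropy is $\Theta(\ln^2\rho)$, while that for the Gini index is $\Omega(\sqrt\rho)$.

The last theorem limits what can be gained by any change of the additive measure.

**Theorem 7:** Let $K$ be sufficiently large and $(\ln K)^8\le\rho\le K$. Every additive measure, even one chosen with knowledge of $K$ and ρ, satisfies

$$r_f(K,\rho)=\Omega\Big(\frac{\ln\rho\cdot\ln K}{\ln\ln K}\Big).$$

**Proof:** By concavity, $\varphi(s)=f(s)/s$ is positive and non-increasing on $(0,1)$. Set

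$$n=\ln K,\quad\beta=\frac{64\ln n}{n},\quad m=\Big\lfloor\frac{\ln\rho}{4\beta}\Big\rfloor,\quad J=\Big\lfloor\frac n3\Big\rfloor,\quad s_i=\frac{m}{4^i\rho}.$$

For large $K$, we have

$$1/n\le\beta\le1,\qquad 1\le m\le n^2,\qquad (1+\beta)^m\le\rho^{1/4},\qquad m^2\le4^J\le\sqrt K.$$

It suffices to construct a problem with ratio at least $m/14$.

We use a state 0 and $m$ disjoint blocks of other states. The *block test* for a block reveals the state if it lies in that block, and yields 0 otherwise. Some nonzero states carry a mark, 0 or 1. A *mark test* yields the mark of a marked state, and a fair bit in every unmarked state. State 0 receives all probability not otherwise assigned.

A block test makes the posterior of each state in its block 0 or 1. By Characteristic 1, its gain is at least the sum of $f(Q_v(u))$ over the block. When the two marks are equally likely, a mark test leaves the posteriors of the unmarked states unchanged. A marked state of posterior $y$ then contributes $f(y)-f(2y)/2$ to its gain.

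*Case 1: $\varphi(s_{i-1})>(1-\beta/4)\varphi(s_i)$ for some $1\le i\le J$.*

For $1\le j\le m$, let block $j$ have $2\lceil4^i(1+\beta)^{j-1}\rceil$ states, each of probability $s_i$. Mark half of each block 0 and the other half 1. Provide the $m$ block tests and $m+1$ mark tests.

Blocks $1,\dots,j$ together contain at most $4\cdot4^i(1+\beta)^j/\beta$ states. Consequently, the number of nonzero states is at most $4nK^{3/4}<K$, and their total probability is at most $4n^3\rho^{-3/4}\le1/(2m)$. Moreover, block $j$ contains at least a fraction $\beta/4$ of the states in blocks $1,\dots,j$.

Consider the tree that executes mark tests until two outcomes differ, and then takes action 0. If all outcomes agree, it executes all block tests. This tree makes no error, so

$$C_{\rm opt}\le3+m2^{-m}+\frac{2m+1}{2m}\le5.$$

Suppose that the greedy tree has so far executed only block tests, fewer than $m$ of them, all with outcome 0. The surviving nonzero states have a common posterior $y\in[s_i,2s_i]$. Hence $\varphi(2y)\ge\varphi(s_{i-1})>(1-\beta/4)\varphi(y)$, that is,

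$$f(y)-f(2y)/2<\beta f(y)/4.$$

The test for the surviving block of largest index thus has a larger gain than a mark test. The greedy tree therefore selects another block test. Each block has prior probability at least $2m/\rho$, so Lemma 4 gives a ratio of at least $m/10$.

*Case 2: there is no such $i$.*

Then $\varphi(s_i)\ge e^{\beta/4}\varphi(s_{i-1})$ for all $1\le i\le J$. For large $K$, it follows that

$$\varphi(s_{J-1})\ge n^5\varphi(s_0)>2m^2\varphi(s_0). \tag{18}$$

Let each block have $\lceil4^J/m^2\rceil$ unmarked states of probability $s_J$. The probability of a block lies between $1/(m\rho)$ and $2/(m\rho)$. Add two states outside the blocks, marked 0 and 1, each of probability $s_0=m/\rho$. There are at most $3+2\sqrt K\le K$ states, and $Q(0)\ge1/2$. Provide the $m$ block tests and $k=\lceil\log_2\rho\rceil+1$ mark tests.

Consider the tree that executes mark tests until two outcomes differ, and then takes action 0. If all agree, it selects the state with that mark. This tree has $W\le3+2mk/\rho\le4$ and $D\le2^{1-k}+2/\rho\le3/\rho$. Hence $C_{\rm opt}\le7$.

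Suppose again that only block tests have been executed, fewer than $m$ of them, all with outcome 0. Let $z\in[1/2,1]$ be the probability of this path. An unused block test has gain at least $\varphi(s_{J-1})/(m\rho z)$. A mark test has gain at most $2f(s_0/z)\le2m\varphi(s_0)/(\rho z)$. By Eq. (18), the greedy tree selects a block test. The two marked states survive all block tests, so Lemma 4 gives a ratio of at least $m/14$. □

For $\rho=K$, Theorems 5 and 7 together give

$$\inf_fr_f(K,K)=\Theta\Big(\frac{\ln^2K}{\ln\ln K}\Big),$$

whereas the entropy has $r_f(K,K)=\Theta(\ln^2K)$.

## 6. Conclusion

For conditionally independent tests and the Hamming loss, selection by mutual information followed by optimal pruning is within $O(\ln\rho\cdot\ln(K\rho))$ of the optimal tree, with no condition on the noise. This order is exact for large $\rho\ge(\ln K)^3$ when tests may have $K$ outcomes. At $\rho=K$, the best additive measure improves on it by a factor of order $\ln\ln K$. The polylogarithmic guarantee depends on both the measure and the loss. It fails for the Gini index, and it fails for losses under which much of the information about the state is irrelevant.

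These results concern orders of growth. The constants are too large to give useful numerical bounds for small weights such as $\rho=8$, the value used in the experiments of Ref. (1). The exact order remains open for $\rho<(\ln K)^3$, and for binary tests when $K$ is superpolynomial in ρ. Theorem 7 does not cover selection rules other than the gain of an additive measure.
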